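# A THREE-VALUED PERFECT MODEL FOR EVERY UNDIRECTED GRAPH

Claude

*Autonomous unpublished manuscript*

Geiger and Pearl (1993) proved that the separations of any undirected graph are exactly the conditional independencies of some strictly positive distribution on finite domains. We give a short, self-contained proof. We show that (1) the distribution on $\{-1,0,1\}^U$ proportional to the product of $2+s_us_v$ over the edges always works, (2) the same argument covers any prescribed domain sizes greater than 2 and (3) applied to two copies of the distribution, it covers binary domains as well.

**1. Introduction.** An undirected graph on a set of variables makes two kinds of assertion. Sets of variables that it separates are said to be conditionally independent, and sets that it leaves connected are said to be conditionally dependent. The central result of Geiger and Pearl (1993), their Theorem 11, is that one strictly positive distribution on finite domains makes all these assertions true at once. The independencies come with any product of edge factors. The difficulty is to secure all the dependencies simultaneously.

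Three approaches to this difficulty are in use. Geiger and Pearl build a Markov chain for each required dependence [see also Frydenberg (1990)]. They merge the chains by a direct product adapted from Fagin (1982), after proving that the product retains just the independencies common to its factors. With $m$ required dependencies, each variable ends up with $2^m$ values.

The second approach is that of Meek (1995) for directed graphs and Peña (2009) for chain graphs, which include undirected graphs. Each unwanted independence imposes a polynomial equation on the parameters, an example shows that the equation is nontrivial, and almost all parameters violate all the equations. This allows prescribed domains, and so it settles Conjecture 1 of Geiger and Pearl.

The third approach is the closest to ours. Fallat et al. (2017, Theorem 6.1) show that the independencies of a strictly positive, totally positive (MTP$_2$) distribution are the separations of its concentration graph. Šimeček (2026) obtains binary models in this way. The deduction is quick once that theorem is granted, but the theorem rests on several others. These include the preservation of total positivity under marginalization [Karlin and Rinott (1980)], the inequality of Fortuin, Kasteleyn and Ginibre (1971), closure properties of independence derived from these two, and the equivalence of the pairwise and global Markov properties.

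There are also Gaussian analogues [Lněnička and Matúš (2007) and Slawski and Hein (2015)]. They do not give the theorem, because discretization need not preserve conditional independence. Gaussian models do have a convenient feature: conditioning on a set of variables deletes those nodes from the concentration matrix.

Our proof gives a finite model the same feature. Each variable has a neutral value, 0, which switches off its edges. An independence statement can be refuted at a single value of the conditioning variables, so we set them all to 0. The remaining variables then have mean zero by symmetry, and a covariance expands into nonnegative terms, one of which is any given connecting path. No family of examples, merging operation, genericity argument or outside theorem is needed.

The expansion is borrowed from statistical mechanics, where it is the usual proof of the first Griffiths inequality [Griffiths (1967), Kelly and Sherman (1968) and Ginibre (1970)]. Our models are totally positive, so their independence structure could also be deduced from Fallat et al. What we contribute is the use of the neutral value to reduce the whole theorem to that one expansion, a step we have not seen elsewhere.

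Section 2 fixes notation, and Section 3 contains the entire proof. Section 4 goes beyond the theorem by prescribing the domains. Section 5 compares the approaches. The other topics of Geiger and Pearl's article, such as the axiomatizations of saturated and marginal independence, are not treated here.

**2. Preliminaries.** Let $G=(U,E)$ be a finite undirected graph without loops, and write $uv$ for the edge joining $u$ and $v$. The letters $X$, $Y$ and $Z$ always denote disjoint, possibly empty, subsets of $U$.

DEFINITION. A *probability model* over $U$ consists of a finite domain $d(u)$ for each node $u$ and a distribution $P$ on the *configurations* $s=(s_u)_{u\in U}$, where $s_u\in d(u)$. It is *strictly positive* if $P(s)>0$ for all $s$. We write $s_X$ for $(s_u)_{u\in X}$.

DEFINITION. A model satisfies the *independence statement* $I(X,Y|Z)$ if $s_X$ and $s_Y$ are independent given $s_Z=z$, for each value $z$ of positive probability. When $Z=\emptyset$, the condition $s_Z=z$ is void.

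DEFINITION. The graph satisfies the *separation statement* $J(X,Y|Z)$ if no path from $X$ to $Y$ avoids $Z$. A single node counts as a path.

DEFINITION. A model is *perfect for* $G$ if, for all $X$, $Y$ and $Z$, it satisfies $I(X,Y|Z)$ exactly when $G$ satisfies $J(X,Y|Z)$.

**3. Graphs and three-valued models.** The following is Theorem 11 of Geiger and Pearl (1993), with an explicit model added.

**THEOREM 1.** *Every graph $G=(U,E)$ has a strictly positive perfect model. One such model has $d(u)=\{-1,0,1\}$ for all $u$, with $P(s)$ proportional to*

$$w(s)=\prod_{uv\in E}(2+s_us_v). \tag{1}$$

PROOF. Each factor is at least 1, so $P$ is strictly positive.

Suppose $J(X,Y|Z)$ holds. Let $A$ be the set of nodes reachable from $X$ by paths avoiding $Z$, and let $B=U\setminus(A\cup Z)$. Then $X\subseteq A$, $Y\subseteq B$ and no edge joins $A$ to $B$. For fixed $s_Z$, the product (1) is therefore a function of $s_A$ times a function of $s_B$. Hence $s_A$ and $s_B$ are independent given $s_Z$, and so are their parts $s_X$ and $s_Y$.

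Suppose instead that a path $v_0,\dots,v_l$ from $a=v_0\in X$ to $b=v_l\in Y$ avoids $Z$. Condition on the event $s_Z=0$ that all variables in $Z$ vanish. The map $s\mapsto -s$ preserves both this event and $w$, so $s_a$ has conditional mean zero. If $I(X,Y|Z)$ held, $s_as_b$ would have conditional mean zero too. But that mean is a positive multiple of

$$\sum_{s:\,s_Z=0}s_as_b\,w(s)\;=\;\sum_{F\subseteq E}2^{|E\setminus F|}\sum_{s:\,s_Z=0}\Big(s_as_b\prod_{uv\in F}s_us_v\Big). \tag{2}$$

Every inner sum is nonnegative. Indeed, if some variable has an odd exponent in the bracketed monomial, changing the sign of that variable shows that the sum is zero; otherwise the monomial is a square. When $F$ is the edge set of the path, the monomial is $(s_{v_0}\cdots s_{v_l})^2$, and its sum is positive because the path avoids $Z$. Thus (2) is positive, and $I(X,Y|Z)$ fails. $\square$

For example, take the graph with three nodes and the two edges $ac$ and $cb$, and let $Z=\emptyset$. Then

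$$s_as_b\,w(s)=4s_as_b+2s_a^2s_bs_c+2s_as_b^2s_c+s_a^2s_b^2s_c^2 .$$

Over the 27 configurations, the first three terms sum to 0 and the last sums to 8. The total weight is 108, so $s_a$ and $s_b$ have covariance $2/27$.

Theorem 10 of Geiger and Pearl, on the transfer of axioms, follows immediately.

COROLLARY 2. *An implication $\sigma_1,\dots,\sigma_k\Rightarrow\sigma$ between independence statements that is valid in all strictly positive models is valid in all graphs when $I$ is read as $J$.*

PROOF. If a graph violated the implication, so would its model (1). $\square$

**4. Prescribed domains.** Conjecture 1 of Geiger and Pearl asks for a perfect model with given domain sizes, each greater than 2. It is known from Peña (2009), but the preceding proof yields it directly.

COROLLARY 3. *For any integers $k_u\ge 3$, $u\in U$, the graph $G$ has a strictly positive perfect model with $|d(u)|=k_u$.*

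PROOF. Let $d(u)$ consist of $-1$, $1$ and $k_u-2$ labeled copies of 0. Each copy counts as 0 in all formulas and is fixed by a change of sign. The proof of Theorem 1 applies, with $s_Z=0$ read as selecting one particular copy at each node of $Z$. $\square$

A binary domain has no room for a neutral value besides the two signs. However, the difference of two configurations that agree on $Z$ vanishes on $Z$, and its sign at a node can be changed by exchanging the two values there. The same expansion can therefore be run on the difference. This is the duplication method of Ginibre (1970) and Percus (1975); see also Lebowitz (1974).

**THEOREM 4.** *Let each $d(u)$ be a finite subset of $[-1,1]$ with at least two elements, and let $P$ be proportional to (1). Then the model is strictly positive and perfect for $G$. Moreover, if distinct nodes $a$ and $b$ are joined by a path avoiding $Z$, then $\operatorname{Cov}(s_a,s_b\mid s_Z=z)>0$ for every value $z$.*

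PROOF. Strict positivity and the implication from $J$ to $I$ are proved as in Theorem 1. The converse implication follows from the assertion about covariances, which we now prove.

Let $s$ and $t$ range over the configurations with $s_Z=t_Z=z$. Put $\delta_u=s_u-t_u$ and $N=\sum_s w(s)$. Multiplying out $\delta_a\delta_b$ gives

$$2N^2\operatorname{Cov}(s_a,s_b\mid s_Z=z)=\sum_{s,t}\delta_a\delta_b\,w(s)\,w(t). \tag{3}$$

For an edge $uv$, let $c_{uv}=c_{uv}(s,t)$ be the average of the two positive numbers

$$(2+s_us_v)(2+t_ut_v)\qquad\text{and}\qquad(2+t_us_v)(2+s_ut_v).$$

Exchanging the values of $s$ and $t$ at $u$, or at $v$, interchanges these numbers. So $c_{uv}$ is unaffected by such an exchange at any node. The first number minus the second is $2\delta_u\delta_v$, so the first equals $c_{uv}+\delta_u\delta_v$. The right side of (3) is therefore

$$\sum_{F\subseteq E}\ \sum_{s,t}\Big(\prod_{uv\in E\setminus F}c_{uv}\Big)\Big(\delta_a\delta_b\prod_{uv\in F}\delta_u\delta_v\Big). \tag{4}$$

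If some $\delta_u$ has an odd exponent in the last bracket, exchanging $s_u$ with $t_u$ shows that the inner sum is zero. Otherwise that bracket is a square, and the inner sum is nonnegative. When $F$ is the edge set of a path $v_0,\dots,v_l$ from $a$ to $b$ avoiding $Z$, the bracket is $(\delta_{v_0}\cdots\delta_{v_l})^2$. This is positive when $s$ and $t$ differ at every node outside $Z$, which is possible since each domain has at least two elements. Hence (4) is positive. $\square$

**5. Summary.** Table 1 lists what each approach needs in order to produce the dependencies. In the present proof, a single formula serves every graph, and one monomial of its expansion certifies each dependence.

TABLE 1
*Proofs that every graph has a strictly positive perfect model*

| Approach | Needed for the dependencies | Domain sizes |
|---|---|---|
| Geiger and Pearl (1993) | An example for each of the $m$ dependencies, and a theorem on direct products | $2^m$ |
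| Peña (2009) | A polynomial and an example for each dependence, and a null-set argument | Any, from 2 up |
| Fallat et al. (2017) | Marginalization and correlation theorems for total positivity, and derived closure properties | Any, from 2 up |
| Theorem 1 and Corollary 3 | Expansion (2) | Any, from 3 up |
| Theorem 4 | Two copies and expansion (4) | Any, from 2 up |
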